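# FedRoot: Near-Optimal Block Communication for Federated Learning under Second-Order Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated block coordinate gradient descent, each round samples $S$ of $M$ clients, and each sampled client uploads one of $N$ blocks of a $d$-dimensional vector. For $\beta$-smooth, $\mu$-strongly convex losses, FedBCGD+ has communication complexity $\mathcal O\big((\frac MS+\frac{\beta}{\mu N})d\log\frac1\epsilon\big)$. We propose FedRoot, which uses the same protocol. Up to logarithms and a factor $M^{o(1)}$, its complexity is
$$\Big(\frac MS+\Big(\frac1N+\frac\Gamma S\Big)\sqrt{\frac\tau\mu}\Big)d\log\frac1\epsilon ,$$
where $\tau\le\beta$ is the second-order heterogeneity. One can always take $\Gamma=M^{3/4}$. One can take $\Gamma=\sqrt M$ when the global Hessian stays within a factor $M^{2/3}$ of a fixed matrix, which includes all quadratics. A variant, FedRoot+, attains $\Gamma=\sqrt M$ for all twice continuously differentiable losses, after an initial cost independent of $\epsilon$. These rates improve the best known bound for compressed uploads under similarity by a factor $M^{1/4-o(1)}$. We also prove a matching lower bound for zero-respecting methods. The main tool is an estimator whose leading variance term decays quadratically in the number of rounds.

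## 1 Introduction

In Federated Learning (FL), clients train a common model while keeping their data, and the upload link is usually the bottleneck. Liu et al. [1] address this by splitting the model into $N$ blocks. Each round, $S=NK$ random clients are divided into $N$ groups of size $K$, and group $j$ uploads block $j$ only. The communication complexity $Com$ is the number of rounds $R$ times the number of floats in one upload. With $\kappa=\beta/\mu$, their strongly convex theorem for FedBCGD+ states
$$R=\mathcal O\Big(\Big(\frac MK+\kappa\Big)\log\frac1\epsilon\Big),\qquad Com=\mathcal O\Big(\Big(\frac MS+\frac\kappa N\Big)d\log\frac1\epsilon\Big).$$

Table 1 shows two ways of doing better. Under full participation, accelerated compression replaces $\kappa/N$ by $M^{-1/2}\sqrt\kappa$. If the clients' Hessians differ by at most $\tau$, OLGA [13] replaces it by $M^{-1/4}\sqrt{\tau/\mu}$. The first bound has the better dependence on $M$, and the second has the better condition number. We obtain both at once.

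**Table 1.** Communication complexity in units of $d\log\frac1\epsilon$. Logarithms are omitted, and so is a factor $M^{o(1)}$ in our upper bounds. The parameter $\nu$ measures the variation of the global Hessian (Assumption 3) and equals $1$ for quadratics.

| Algorithm | Communication complexity | Client sampling | Requirement |
|---|---|---|---|
| FedBCGD+ [1] | $\frac MS+\frac\kappa N$ | Yes | |
| ADIANA [10, 11] | $1+(\frac1N+\frac1{\sqrt M})\sqrt\kappa$ | No | |
| TAMUNA [12] | $\frac MS+(\sqrt{\frac M{Sd}}+\frac{\sqrt M}S)\sqrt\kappa$ | Yes | |
| OLGA [13] | $1+(\frac1{\sqrt N}+\frac1{M^{1/4}})\sqrt{\tau/\mu}$ | No | data on the server |
| VM-SVRS [7] | $\frac MS+(\sqrt{\frac MS}+\frac{M^{3/4}}S)\sqrt{\tau/\mu}$ | Yes | quadratics, $N=1$ |
| **FedRoot** | $\frac MS+(\frac1N+\frac{M^{3/4}}S)\sqrt{\tau/\mu}$ | Yes | |
| **FedRoot** | $\frac MS+(\frac1N+\frac{\sqrt M}S)\sqrt{\tau/\mu}$ | Yes | $\nu\le M^{2/3}$ |
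| **FedRoot+** | $\frac MS+(\frac1N+\frac{\sqrt M}S)\sqrt{\tau/\mu}$ | Yes | $C^2$ losses, $\epsilon\to0$ |
| **Lower bound** | $\frac MS+(\frac1N+\frac{\sqrt M}S)\sqrt{\tau/\mu}$ | Yes | zero-respecting methods |

The obvious approach is to upload blocks of gradient differences. Informally, it loses for the following reason. Convex clients can disagree strongly only in directions of high curvature, where errors do little harm. Cutting their vectors into blocks spreads this disagreement into flat directions, where errors do much harm.

We therefore factor each gradient difference through the square root of a local Hessian and sample the two factors in separate phases. The useful samples are then pairs of uploads by the same client. Their number grows quadratically with time, which is exactly what an accelerated method needs.

**Our motivations and contributions:**

- **A new block estimator.** With $m$ uploads per block, its leading variance term is of order $M/m^2$. The server needs no data and no knowledge of the clients' Hessians.
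- **Convergence analysis.** Theorem 1 covers every strongly convex instance of [1], for all $M\ge2$, $S$ and $N$. It replaces $\kappa$ by a multiple of $\sqrt{\tau/\mu}$ and gives the factor $\sqrt M$ when $\nu\le M^{2/3}$. Theorem 2 gives the same linear rate for all $C^2$ losses.
- **Optimality.** Theorem 3 shows that zero-respecting methods in this protocol cannot improve this rate, beyond the omitted factors.

## 2 Related Work

**• Local training and similarity.** SCAFFOLD [2] corrects client drift with control variates, and DANE [3] exploits similar Hessians. With full participation, about $\sqrt{\tau/\mu}$ rounds are sufficient [4] and necessary [18]. With client sampling, [5, 6] use $\tilde{\mathcal O}(M+M^{3/4}\sqrt{\tau/\mu})$ vector messages, and Wang [7] studies a cap on the cohort size. These three papers upload whole vectors and assume only an averaged form of similarity, under which $M^{3/4}$ is optimal [6]. We use a bound on every client, together with convexity of every client.

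**• Block communication.** The random assignment of [1] is closely related to permutation compressors [8], whose variance depends only on the disagreement between clients. The closest precedent for our estimator is Safaryan et al. [9]. They sparsify after a change of variables by the square root of a smoothness matrix, and their server needs each client's matrix in order to decode. In our method the decoding is itself done by block uploads.

**• Communication-efficient FL.** ADIANA [10, 11] and TAMUNA [12] combine compression with acceleration. OLGA [13] also uses similarity, and it allows non-convex clients, which we do not. Our outer structure combines known ideas: Catalyst [14], recursive preconditioning [15], and recursive gradient estimates [16]. Assumption 3 is a variant of Hessian stability [17]. The lower bound adapts the chain constructions of [7, 11, 18, 19, 21].

## 3 Communication-Efficient Square-Root Block Descent

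We consider
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1M\sum_{i=1}^Mf_i(x),\qquad M\ge2 .$$
Let $U_j$ be the projection onto block $j$. In each round, independently of the past, a uniformly random bijection sends the clients to $M$ slots. There are $K$ slots for each block and $M-S$ idle slots. A client in a slot of block $j$ downloads $\mathcal O(d)$ floats and uploads block $j$ of one vector.

As in the analysis of [1], there is no shared block, blocks have $d/N$ coordinates, and only uploads are charged. Local computations are exact.

We use two operations on vectors $a_i$ held by the clients.

- $\mathrm{Avg}_t(a_i)$ runs $t$ rounds and averages the $tK$ received copies of each block.
- $\mathrm{Pass}(a_i)$ runs until every client has uploaded every block, and returns the exact mean.

### 3.1 The Square-Root Estimator

**Algorithm 1: estimate $\nabla f(x)-\nabla f(w)$ in $2t+1$ rounds.** Put $v=x-w$ and $m=tK$. Client $i$ uses
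$$A_i=\int_0^1\nabla^2f_i(w+rv)\,dr,\qquad Q_i=A_i^{1/2},\qquad s_i=Q_iv .$$

1. Run $\mathrm{Avg}_t(s_i)$. Let $n_{ij}$ count the uploads of block $j$ by client $i$. Set $\hat s_i=\frac Mm\sum_jn_{ij}U_js_i$ and $\hat s=\frac1M\sum_i\hat s_i$.
2. Compute $y=\mathrm{Avg}_t(Q_i\hat s_i)$. Let $I_j$ be the multiset of the $m$ clients that uploaded block $j$ in this step. Set $q_j=\hat s-\frac1m\sum_{i\in I_j}\hat s_i$.
3. In one more round, each client $k$ assigned to block $j$ uploads $U_jQ_kq_j$. Let $y'$ be the sum of these uploads divided by $K$.
4. Return $y+y'$.

Step 3 cancels the noise of Step 2 that is carried by the common part of the $Q_i$. Losses that are not $C^2$ are first mollified, as described in Lemma 3.

### 3.2 The FedRoot Algorithm

Set
$$\Gamma=\sqrt M+\min\{\nu,M\}^{3/4},\qquad\lambda_0=\mu,\qquad\lambda_1=\max\{2\mu,\ \tau\Gamma^2/M^2\}.$$
Let $L=\lceil\sqrt{\log_2(16\tau/\lambda_1)}\rceil$, and let $\lambda_1,\dots,\lambda_{L+1}=16\tau$ be a geometric progression.

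At level $l$, write $h_i=f_i+\frac{\lambda_l-\mu}2\|\cdot\|^2$, and let $h$ be the mean of the $h_i$. A pair $(w,g)$ specifies the function $H=h+\text{linear}$ that satisfies $\nabla H(w)=g$.

The routine $\mathrm{Diff}_l(x,w,\eta)$ estimates $\nabla h(x)-\nabla h(w)$ with relative error $\eta$. For $l=1$ it is an exact Pass. For $l\ge2$ it is the cheaper of direct averaging and Algorithm 1, with the sample sizes of Lemma 3.

**Algorithm 2: FedRoot.** Start at $w=x^0$. Repeat $g\leftarrow\mathrm{Pass}(\nabla f_i(w))$ and $w\leftarrow\mathrm{Solve}_0(w,g)$.

*$\mathrm{Solve}_l(w,g)$ for $l\le L$.*

1. Set $b=\lambda_{l+1}/\lambda_l$, $\rho=\lambda_{l+1}-\lambda_l$, $\alpha=b^{-1/2}$, $\theta=1/(200b^2)$ and $y_0=z_0=w$.
2. For $t=0,\dots,n$, where $n=\lceil2\sqrt b\ln(12b)\rceil$, compute
$$x_t=\frac{y_t+\alpha z_t}{1+\alpha},\qquad y_{t+1}=\mathrm{Refine}_{l+1}\big(w,\ g+\rho(w-x_t),\ \theta\big),\qquad z_{t+1}=y_t+\frac{y_{t+1}-y_t}\alpha .$$
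3. Return $y_{n+1}$.

*$\mathrm{Refine}_l(w,g,\theta)$.* From $w_0=w$, perform $\lceil3\ln(2/\theta)\rceil$ steps
$$g_k=g+\mathrm{Diff}_l(w_k,w,\theta/12),\qquad w_{k+1}=\mathrm{Solve}_l(w_k,g_k),$$
and return the last point.

*$\mathrm{Solve}_{L+1}(w,g)$.* From $(w_0,g_0)=(w,g)$, perform $\lceil\log_2(20\kappa)\rceil$ steps
$$u_i=\arg\min_u\big\{h_i(u)+\langle g_k-\nabla h_i(w_k),u\rangle\big\},\qquad w_{k+1}=\mathrm{Avg}_1(u_i),$$
$$g_{k+1}=g_k+\mathrm{Avg}_1\big(\nabla h_i(w_{k+1})-\nabla h_i(w_k)\big),$$
and return the last point. This is drift-corrected local training with block uploads.

### 3.3 The FedRoot+ Algorithm

FedRoot+ does not use $\nu$. Each phase starts at a point $w$ with $g=\nabla f(w)$ and proceeds as follows.

1. Run FedRoot from $w$, with $\nu=1$, on the second-order Taylor models of the $f_i$ at $w$. Stop at the first outer iterate $w'$ whose model gradient has norm at most $\|g\|/4$.
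2. Compute $\nabla f(w')$ by a Pass. If its norm is at most $\|g\|/2$, move to $w'$.
3. Otherwise, run FedRoot on $f$ from $w$, with $\nu=\infty$, until the gradient norm is at most $\|g\|/4$.

The algorithm stops when $\|g\|^2\le2\mu\epsilon$.

## 4 Theoretical Guarantees

The assumptions are in Appendix A and the proofs are in Appendices B–E. Let $F=f(x^0)-f^\star$ and $0<\epsilon\le F$. Let $R$ be the expected number of rounds, so that $Com=Rd/N$. For a universal constant $C$, write
$$\chi=\exp\big(C\sqrt{\log M}\,\log\log(16M)\big)=M^{o(1)},\qquad\ell=\log M\,\log^3(2\kappa).$$

### 4.1 Theoretical Results of FedRoot

**Theorem 1 (FedRoot).** *Under Assumptions 1–3, after $\lceil\log_4(4\kappa F/\epsilon)\rceil$ outer iterations FedRoot has $\mathbb Ef(w)-f^\star\le\epsilon$, with*
$$R=\mathcal O\Big(\Big[\frac MK+\chi\Big(1+\frac\Gamma K\Big)\sqrt{\frac\tau\mu}\Big]\ell\log\frac{4\kappa F}\epsilon\Big),$$
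$$Com=\mathcal O\Big(\Big[\frac MS+\chi\Big(\frac1N+\frac\Gamma S\Big)\sqrt{\frac\tau\mu}\Big]d\,\ell\log\frac{4\kappa F}\epsilon\Big).$$

The comparisons below omit $\chi$ and logarithms. The choice $(\tau,\nu)=(\beta,1)$ is always valid and gives $\frac MS+\frac{\sqrt\kappa}N+\frac{\sqrt{M\kappa}}S$. This never exceeds the order of the FedBCGD+ bound, because $2\sqrt{M\kappa}\le M+\kappa$ and $N\le S$. The choice $\nu=\infty$ is also always valid, and it leaves $\beta$ only inside logarithms.

For an example, take quadratics with $S=N=M$, $\tau/\mu=M$ and $\kappa=M^2$. In the units of Table 1, FedBCGD+ costs $M$, ADIANA and TAMUNA cost $M^{1/2}$, and OLGA costs $M^{1/4}$. FedRoot costs $M^{o(1)}$. Blocks are essential here: by Theorem 3, uploading whole vectors has worst-case cost of order at least $M^{1/2}$.

### 4.2 Theoretical Results of FedRoot+

**Theorem 2 (FedRoot+).** *Let the $f_i$ be $C^2$ and satisfy Assumptions 1–2. Then FedRoot+ returns $w$ with $f(w)-f^\star\le\epsilon$, and*
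$$R\le R_0+\mathcal O\Big(\Big[\frac MK+\chi\Big(1+\frac{\sqrt M}K\Big)\sqrt{\frac\tau\mu}\Big]\ell\log(2\kappa)\log\frac{4\kappa F}\epsilon\Big),$$
*where $R_0$ depends on the instance and on $x^0$, but not on $\epsilon$.*

### 4.3 A Matching Lower Bound

Consider quadratics $f_i(x)=\frac12x^\top A_ix-\langle b,x\rangle$ with $x^0=0$. Call a coordinate *discovered* if it lies in the support of $b$ or of an upload from an earlier round. A method is *zero-respecting* if it satisfies two conditions:

- Client $i$ uploads only on coordinates connected to discovered ones in the sparsity graph of $A_i$.
- The output is supported on discovered coordinates.

This allows arbitrary matrix functions of $A_i$ and unlimited local training. It includes both of our algorithms.

**Theorem 3.** *Let $2\mu\le\tau\le\beta$. For all sufficiently small $\epsilon/F$ and all sufficiently large $d$, some quadratic instance satisfies Assumptions 1–3 with $\nu=1$ and has the following property. In the protocol of Section 3, every zero-respecting method with expected error at most $\epsilon$ has*
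$$R=\Omega\Big(\Big[\frac M{K\log M}+\Big(1+\frac{\sqrt M}K\Big)\sqrt{\frac\tau\mu}\Big]\log\frac F\epsilon\Big).$$

## 5 Conclusion

Block uploads can benefit fully from similarity and from a large number of clients at the same time. The resulting linear rate is optimal among zero-respecting methods with random block assignment, up to logarithms and $M^{o(1)}$.

The results have limits. For strongly varying Hessians at moderate accuracy, a gap between $\sqrt M$ and $M^{3/4}$ remains. The hidden constants are large, the clients do more local work than in FedBCGD+, and we report no experiments. We do not treat the non-convex bounds of [1].

## Appendix A: Basic Assumptions and Notations

### A.1 Basic Assumptions

**Assumption 1 (Convexity and smoothness).** Each $f_i$ is $\mu$-strongly convex and $\beta$-smooth, with $\mu>0$.

**Assumption 2 (Second-order heterogeneity).** For some $\tau\in[\mu,\beta]$, every map $\nabla f_i-\nabla f_k$ is $\tau$-Lipschitz.

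**Assumption 3 (Variation of the global Hessian).** For some $\nu\ge1$ there is a matrix $B\succeq0$ such that, for almost every $x$,
$$B\preceq\nabla^2f(x)\preceq\nu B+\tau I .$$
We also allow $\nu=\infty$. In that case $B=0$ and there is no condition.

Assumptions 2 and 3 only define parameters, since under Assumption 1 they hold with $\tau=\beta$, $\nu=1$ and $B=0$. For quadratic $f$, Assumption 3 holds with $\nu=1$ and $B=\nabla^2f$. The algorithms never use $B$.

### A.2 Notation

We write $\operatorname{rms}X=(\mathbb EX^2)^{1/2}$, which obeys the triangle inequality, and $\operatorname{avg}_i=\frac1M\sum_i$. For $\lambda\ge\mu$, let $\mathcal H_\lambda$ be the set of functions $f+\frac{\lambda-\mu}2\|\cdot\|^2+\text{affine}$. Define
$$\|g\|_\lambda^2=g^\top(B+\lambda I)^{-1}g .$$
For $b\ge1$,
$$\|g\|_\lambda\le\|g\|/\sqrt\lambda,\qquad\|g\|_{b\lambda}\le\|g\|_\lambda\le\sqrt b\,\|g\|_{b\lambda}.\tag{1}$$

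Let $H\in\mathcal H_\lambda$, $v=x-w$ and $\Delta=\nabla H(x)-\nabla H(w)$. The number $\langle\Delta,v\rangle$ is at least $v^\top Bv$ and at least $\lambda\|v\|^2$. By Cauchy–Schwarz, $\langle\Delta,v\rangle\le\|\Delta\|_\lambda\sqrt{2\langle\Delta,v\rangle}$. Hence
$$\lambda\|v\|^2\le\langle\Delta,v\rangle\le2\|\Delta\|_\lambda^2,\qquad H(w)-\min H\le2\|\nabla H(w)\|_\lambda^2 .\tag{2}$$
The last inequality follows from convexity, taking $x$ to be the minimizer.

A *$\theta$-solver at level $\lambda$* takes $w$ and $g=\nabla H(w)$, for any $H\in\mathcal H_\lambda$. It returns $w^+$ with $\operatorname{rms}\|\nabla H(w^+)\|_\lambda\le\theta\|g\|_\lambda$. Every call uses fresh rounds, so all guarantees hold conditionally on the past.

## Appendix B: Main Lemmas

**Lemma 1 (Block sampling).** *Let $\bar a=\operatorname{avg}_ia_i$.*

*(a) $\mathrm{Avg}_t(a_i)$ has mean $\bar a$ and variance at most $\frac1{tK}\operatorname{avg}_i\|a_i-\bar a\|^2$. In particular, $\mathbb E\|\mathrm{Avg}_1(a_i)-u\|^2\le\operatorname{avg}_i\|a_i-u\|^2$ for every $u$.*

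*(b) A Pass takes $\mathcal O(\frac MK\log M)$ rounds in expectation.*

*(c) For vectors $y_{ip}$ in an inner product space and a uniform permutation $\pi$ of $[M]$, the variance of $\sum_iy_{i\pi(i)}$ is at most $\frac1{M-1}\sum_{i,p}\|y_{ip}\|^2$.*

*Proof.* (a) In each round, the clients of block $j$ are a uniform sample of size $K$ without replacement. The variance of block $j$ is therefore at most $\frac1{tK}\operatorname{avg}_i\|U_j(a_i-\bar a)\|^2$. Sum over $j$.

(b) The Pass is unfinished after $r$ rounds with probability at most $MN(1-K/M)^r\le M^2e^{-rK/M}$.

(c) Apply Hoeffding's variance formula [20] in each coordinate of an orthonormal basis. It gives the variance $\frac1{M-1}\sum_{i,p}\|\tilde y_{ip}\|^2$, where $\tilde y$ is the orthogonal projection of the array $y$ onto the arrays with zero row and column sums. ∎

**Lemma 2 (Square-root estimator).** *Let the $f_i$ be $C^2$ and let $\nu<\infty$. Let $c=\tau/\lambda$, and let $\Delta$ be as in (2). The error $\xi$ of Algorithm 1 satisfies*
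$$\mathbb E\|\xi\|_\lambda^2\le\Big(\frac{4\nu+12c}m+\frac{4cM}{m^2}\Big)\|\Delta\|_\lambda^2 .$$

*Proof.* Let $A=\operatorname{avg}_iA_i$ and $\bar Q=\operatorname{avg}_iQ_i$. The target is $Av=\operatorname{avg}_iQ_is_i$. Since $\Delta=Av+(\lambda-\mu)v$, inequality (2) gives
$$D:=\operatorname{avg}_i\|s_i\|^2=v^\top Av\le2\|\Delta\|_\lambda^2 .$$

We need two matrix bounds. First, $A_i\preceq A_k+\tau I\preceq(Q_k+\sqrt\tau I)^2$. The matrix square root is operator monotone, so $Q_i\preceq Q_k+\sqrt\tau I$ for all $i,k$. Second, $Q_i^2\preceq A+\tau I\preceq(\nu+2c)(B+\lambda I)$. Therefore
$$\|Q_i-\bar Q\|\le\sqrt\tau,\qquad\|Q_iu\|_\lambda^2\le(\nu+2c)\|u\|^2\quad\text{for all }u.\tag{3}$$

Let $J_j$ be the set of clients assigned to block $j$ in Step 3. Using $\frac1m\sum_{i\in I_j}\hat s_i+q_j=\hat s$, we can write $\xi=\xi_1+\xi_2+\xi_3$, where
$$\begin{aligned}
\xi_1&=\operatorname{avg}_iQ_i\hat s_i-Av,\\
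\xi_2&=\sum_jU_j\frac1m\sum_{i\in I_j}(Q_i-\bar Q)\hat s_i-\operatorname{avg}_i(Q_i-\bar Q)\hat s_i,\\
\xi_3&=\sum_jU_j\frac1K\sum_{k\in J_j}(Q_k-\bar Q)q_j .
\end{aligned}$$
Each term has mean zero given the preceding steps, so their second moments add.

*The term $\xi_1$.* Put $y_{ip}=Q_iU_js_i$ if slot $p$ belongs to block $j$, and $y_{ip}=0$ if it is idle. Then $\operatorname{avg}_iQ_i\hat s_i$ is $1/m$ times a sum of $t$ independent copies of $\sum_iy_{i\pi(i)}$. By Lemma 1(c) and (3),
$$\mathbb E\|\xi_1\|_\lambda^2\le\frac t{m^2}\cdot\frac K{M-1}\sum_{i,j}\|Q_iU_js_i\|_\lambda^2\le\frac{2(\nu+2c)}mD .$$

*The term $\xi_2$.* Let $\hat D=\operatorname{avg}_i\|\hat s_i\|^2$. Each $n_{ij}$ is binomial with mean $m/M$, so $\mathbb E\hat D\le(1+M/m)D$. Given Step 1, Lemma 1(a) and (3) give $\mathbb E\|\xi_2\|^2\le\tau\hat D/m$.

*The term $\xi_3$.* Given Step 1, the vectors $q_1,\dots,q_N$ have the same law, and $\mathbb E\|q_1\|^2\le\hat D/m$. They are independent of the sets $J_j$. By Jensen's inequality and (3), still given Step 1,
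$$\mathbb E\|\xi_3\|^2\le\sum_j\operatorname{avg}_k\mathbb E\|U_j(Q_k-\bar Q)q_1\|^2=\operatorname{avg}_k\mathbb E\|(Q_k-\bar Q)q_1\|^2\le\frac{\tau\hat D}m .$$

Applying (1) to the last two terms, we obtain
$$\mathbb E\|\xi\|_\lambda^2\le\Big(\frac{2\nu+4c}m+\frac{2c}m\Big(1+\frac Mm\Big)\Big)D .$$
The claim follows from $D\le2\|\Delta\|_\lambda^2$. ∎

**Lemma 3 (Cost of Diff).** *Let $c=\tau/\lambda\le M^2/\Gamma^2$ and $0<\eta\le1$. In $\mathcal O(1+\eta^{-2}\Gamma\sqrt c/K)$ rounds, the server can compute $\hat\Delta$ with $\operatorname{rms}\|\hat\Delta-\Delta\|_\lambda\le\eta\|\Delta\|_\lambda$.*

*Proof.* Assume $v\ne0$. The server knows $(\lambda-\mu)v$, so it only needs $\nabla f(x)-\nabla f(w)$. There are two options.

*Direct averaging.* By Lemma 1(a), (1) and (2), the estimate $\mathrm{Avg}_t(\nabla f_i(x)-\nabla f_i(w))$ has mean squared error at most
$$\frac{\tau^2\|v\|^2}{m\lambda}\le\frac{2c^2}m\|\Delta\|_\lambda^2 .$$
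So $m\ge2c^2/\eta^2$ suffices.

*Algorithm 1.* For $C^2$ losses, Lemma 2 gives relative error at most $\eta/3$ when $m\ge144(\nu+c+\sqrt{cM})/\eta^2$.

For other losses, the clients first convolve with a common smooth probability density supported in the ball of radius $\eta\lambda\|v\|/(8\beta)$. This preserves Assumptions 1–3. It moves $\Delta$ by at most $\eta\lambda\|v\|/4$ in Euclidean norm, and hence by at most $0.36\,\eta\|\Delta\|_\lambda$ in $\|\cdot\|_\lambda$, by (1) and (2). The total relative error is at most $1.36\,\eta/3+0.36\,\eta<\eta$.

It remains to bound the cheaper option. If $\nu\ge M$, then $c\le\sqrt M$, so $c^2\le M^{3/4}\sqrt c\le\Gamma\sqrt c$. If $\nu<M$, we use $c\le M$ and $\min\{c^2,\nu\}\le\nu^{3/4}\sqrt c$ to get
$$\min\{c^2,\ \nu+c+\sqrt{cM}\}\le\nu^{3/4}\sqrt c+2\sqrt{cM}\le2\Gamma\sqrt c .\qquad∎$$

**Lemma 4 (Local training).** *$\mathrm{Solve}_{L+1}$ is a $\frac12$-solver at level $\lambda=16\tau$. It takes $\mathcal O(\log2\kappa)$ rounds.*

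*Proof.* Let $H_k\in\mathcal H_\lambda$ satisfy $\nabla H_k(w_k)=g_k$, with $H_0=H$. Let $p_k$ be its minimizer, and put $r_k=\operatorname{rms}\|p_k-w_k\|$. The optimality conditions for $u_i$ and $p_k$ give
$$\nabla h_i(p_k)-\nabla h_i(u_i)=\nabla(f_i-f)(p_k)-\nabla(f_i-f)(w_k).$$
Since $h_i$ is $\lambda$-strongly convex, $\|u_i-p_k\|\le\|p_k-w_k\|/16$. Lemma 1(a) then gives $\operatorname{rms}\|w_{k+1}-p_k\|\le r_k/16$.

Put $\xi_k=g_{k+1}-\nabla H_k(w_{k+1})$, so that $\nabla H_{k+1}=\nabla H_k+\xi_k$. By Lemma 1(a),
$$\operatorname{rms}\|\xi_k\|\le\tau\operatorname{rms}\|w_{k+1}-w_k\|\le2\tau r_k .$$
Also $\|p_{k+1}-p_k\|\le\|\xi_k\|/\lambda$. Hence $r_{k+1}\le r_k/16+r_k/8\le r_k/2$.

Finally, $\nabla H(w_k)=g_k-\sum_{j<k}\xi_j$ and $\|g_k\|\le2\kappa\lambda\|w_k-p_k\|$. At the last step,
$$\operatorname{rms}\|\nabla H(w_k)\|\le(2\kappa\lambda2^{-k}+4\tau)r_0\le0.35\,\lambda r_0 .$$
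By (1) and (2), $\operatorname{rms}\|\nabla H(w_k)\|_\lambda\le0.35\sqrt2\,\|g\|_\lambda\le\frac12\|g\|_\lambda$. ∎

**Lemma 5 (Refinement).** *Let $0<\theta\le1$. Suppose that $\mathrm{Solve}_l$ is a $\frac12$-solver and that $\mathrm{Diff}_l$ has relative error at most $\theta/12$. Then $\mathrm{Refine}_l(\cdot,\cdot,\theta)$ is a $\theta$-solver at level $\lambda=\lambda_l$.*

*Proof.* Put $e_k=\operatorname{rms}\|\nabla H(w_k)\|_\lambda$ and $\xi_k=g_k-\nabla H(w_k)$. Then $\operatorname{rms}\|\xi_k\|_\lambda\le\frac\theta{12}(e_k+e_0)$. The solver is applied to $H+\langle\xi_k,\cdot\rangle\in\mathcal H_\lambda$, so
$$e_{k+1}\le\tfrac12e_k+\tfrac32\operatorname{rms}\|\xi_k\|_\lambda\le\tfrac58e_k+\tfrac\theta8e_0 .$$
Thus $e_k\le((5/8)^k+\theta/3)e_0$. This is at most $\theta e_0$ for $k\ge3\ln(2/\theta)$. ∎

**Lemma 6 (Acceleration).** *Let $\lambda=\lambda_l$ and $\Lambda=\lambda_{l+1}=b\lambda$, with $b\ge2$. Suppose that $\mathrm{Refine}_{l+1}$ is a $\theta$-solver at level $\Lambda$ for $\theta=1/(200b^2)$. Then $\mathrm{Solve}_l$ is a $\frac12$-solver at level $\lambda$.*

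*Proof.* Let $u^\star$ minimize $H$, and put $\gamma=\|g\|_\lambda$. The function $H_x=H+\frac\rho2\|\cdot-x\|^2$ lies in $\mathcal H_\Lambda$, and $\nabla H_x(w)=g+\rho(w-x)$. Let $p(x)$ be its minimizer.

The shifted Moreau envelope $e(x)=\min H_x-\min H$ is $\rho$-smooth, with $\nabla e(x)=\rho(x-p(x))$. It is strongly convex with modulus $\lambda\rho/(\lambda+\rho)=\rho\alpha^2$. It satisfies $e(u^\star)=0$ and $0\le e\le H-\min H$. Define
$$V_t=e(y_t)+\frac{\rho\alpha^2}2\|z_t-u^\star\|^2 .$$
By (2), $V_0\le2e(w)\le4\gamma^2$. Since $x_t$ is a convex combination of $y_t$ and $z_t$,
$$\sqrt\rho\,\|x_t-u^\star\|\le\sqrt{2bV_t}.\tag{4}$$

*An exact step.* Suppose first that $y_{t+1}=p(x_t)$. This is a step of Nesterov's method [21] on $e$. For $u=(1-\alpha)y_t+\alpha u^\star$, smoothness and strong convexity give
$$e(y_{t+1})+\tfrac\rho2\|y_{t+1}-u\|^2\le e(u)+\tfrac\rho2(1-\alpha^2)\|x_t-u\|^2 .$$
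The left side equals $V_{t+1}$. On the right side, use
$$e(u)\le(1-\alpha)e(y_t)-\tfrac\rho2\alpha^3(1-\alpha)\|y_t-u^\star\|^2,\qquad x_t-u=\alpha\,\frac{(z_t-u^\star)+\alpha(y_t-u^\star)}{1+\alpha}.$$
Convexity of $\|\cdot\|^2$ then gives $V_{t+1}\le(1-\alpha)V_t$.

*An inexact step.* In general, put $\delta_t=y_{t+1}-p(x_t)$. This moves $z_{t+1}$ by $\delta_t/\alpha$. The function $\sqrt e$ is $\sqrt{\rho/2}$-Lipschitz, because $\|\nabla e\|^2\le2\rho e$. Hence
$$\sqrt{V_{t+1}}\le(1-\alpha/2)\sqrt{V_t}+\sqrt\rho\,\|\delta_t\| .$$

Let $r_t=\nabla H_{x_t}(y_{t+1})$ and $a_t=(\mathbb EV_t)^{1/2}$. Suppose $a_t\le2\gamma$, which holds for $t=0$. The solver guarantee, together with (1), (4) and $x_0=w$, gives
$$\operatorname{rms}\|r_t\|_\Lambda\le\theta\big(\gamma+\sqrt{2b}\,(a_0+a_t)\big)\le7\theta\sqrt b\,\gamma .$$
By (2), $\sqrt\rho\operatorname{rms}\|\delta_t\|\le10\theta\sqrt b\,\gamma$. Thus $a_{t+1}\le(1-\alpha/2)a_t+10\theta\sqrt b\,\gamma\le2\gamma$. By induction these bounds hold for all $t$, and
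$$a_n\le(2\exp(-\alpha n/2)+20\theta b)\gamma\le\Big(\frac1{6b}+\frac1{10b}\Big)\gamma .$$

*The output.* We have $\nabla H(y_{n+1})=r_n-\rho\delta_n+\nabla e(x_n)$. By (1), (4) and $\|\nabla e(x_n)\|\le\rho\|x_n-u^\star\|$,
$$\operatorname{rms}\|\nabla H(y_{n+1})\|_\lambda\le7\theta b\gamma+10\theta b\gamma+\sqrt2\,b\,a_n\le(0.05+0.38)\gamma<\gamma/2 .\qquad∎$$

## Appendix C: Proof of Theorem 1

**Convergence.** We have $\sqrt M\le\Gamma\le2M$ and $\mu\le\tau$, so $16\tau/\lambda_1\in[4,16M]$. Therefore $L=\mathcal O(\sqrt{\log M})$, and the common ratio $b$ of $\lambda_1,\dots,\lambda_{L+1}$ satisfies $2\le b\le2^L$. Also $2\le\lambda_1/\lambda_0\le4\kappa$.

For $l\ge1$ we have $\tau/\lambda_l\le M^2/\Gamma^2$, so Lemma 3 applies. Lemmas 4–6 and downward induction on $l$ show that every $\mathrm{Solve}_l$ is a $\frac12$-solver. After $k$ outer iterations, (1) and (2) give
$$\mathbb Ef(w)-f^\star\le2\cdot4^{-k}\|\nabla f(x^0)\|^2/\mu\le4^{1-k}\kappa F .$$
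This is at most $\epsilon$ for the stated $k$.

**Rounds at the inner levels.** Let $T_l$ bound the expected number of rounds of $\mathrm{Solve}_l$. For $1\le l\le L$, this routine makes $\mathcal O(\sqrt b\log^2b)$ calls to $\mathrm{Solve}_{l+1}$ and to $\mathrm{Diff}_{l+1}$. The latter calls have $\eta^{-2}=\mathcal O(b^4)$ and $\tau/\lambda_{l+1}\le b^{L-l}$. By Lemma 3,
$$T_l\le C_1\sqrt b\,L^2\Big(T_{l+1}+b^4\Big(1+\frac\Gamma K\Big)b^{(L-l)/2}\Big).$$
Divide by $b^{(L+1-l)/2}$ and unroll, using $T_{L+1}=\mathcal O(\log2\kappa)$ and $b^L=16\tau/\lambda_1$. This gives
$$T_1\le(C_2L^2)^L\,2^{4L}\log(2\kappa)\Big(1+\frac\Gamma K\Big)\sqrt{\frac\tau{\lambda_1}}\le\chi\log(2\kappa)\Big(1+\frac\Gamma K\Big)\sqrt{\frac\tau{\lambda_1}} .$$

**Rounds at the top level.** Since $\mathrm{Diff}_1$ is a Pass, one outer iteration takes
$$\mathcal O\Big(\sqrt{\frac{\lambda_1}\mu}\,\log^2(2\kappa)\Big(T_1+\frac MK\log M\Big)\Big)$$
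rounds in expectation. By the choice of $\lambda_1$,
$$\frac MK\sqrt{\frac{\lambda_1}\mu}\le\sqrt2\,\frac MK+\frac\Gamma K\sqrt{\frac\tau\mu}.$$
So the expected cost of one outer iteration, from any starting point, is
$$\mathcal O\Big(\Big[\frac MK+\chi\Big(1+\frac\Gamma K\Big)\sqrt{\frac\tau\mu}\Big]\ell\Big).\tag{5}$$
Multiplying by the number of outer iterations gives $R$. Multiplying further by $d/N$ gives $Com$. ∎

## Appendix D: Proof of Theorem 2

Since $B\preceq\beta I$, we have $\|g\|^2/(2\beta)\le\|g\|_\mu^2\le\|g\|^2/\mu$. By Markov's inequality, the probability that $k$ outer iterations of FedRoot fail to reduce the Euclidean gradient norm by a factor $4$ is at most $32\kappa4^{-k}$. Steps 1 and 3 of a phase therefore each take $\mathcal O(\log2\kappa)$ outer iterations in expectation.

The Taylor models satisfy Assumptions 1–3 with $\nu=1$ and $B=\nabla^2f(w)$. So Steps 1 and 2 cost $\mathcal O(\log2\kappa)$ times the bound (5), with $\Gamma\le2\sqrt M$.

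Every phase at least halves the gradient norm, and $\|\nabla f(x^0)\|^2\le2\beta F$. The algorithm thus stops within $\lceil\log_4(\kappa F/\epsilon)\rceil$ phases. At that point $f(w)-f^\star\le\|g\|^2/(2\mu)\le\epsilon$.

It remains to count the uses of Step 3. Step 1 guarantees $\|g+\nabla^2f(w)(w'-w)\|\le\|g\|/4$, so $\|w'-w\|\le\frac{5\|g\|}{4\mu}$. Also $\|w-x^\star\|\le\|g\|/\mu$.

Since $\nabla^2f$ is continuous at $x^\star$, there is $g_\star>0$ with the following property. If $\|g\|\le g_\star$, then $\|\nabla^2f(u)-\nabla^2f(w)\|\le\mu/5$ on the segment $[w,w']$. In that case
$$\|\nabla f(w')\|\le\frac{\|g\|}4+\frac\mu5\|w'-w\|\le\frac{\|g\|}2,$$
and Step 3 is skipped.

So Step 3 runs at most $1+\max\{0,\log_2(\|\nabla f(x^0)\|/g_\star)\}$ times. Its total expected cost is at most a number $R_0$ that does not depend on $\epsilon$. ∎

## Appendix E: Proof of Theorem 3

**The instance.** Fix $k\in\{1,\lfloor M/2\rfloor\}$ and put $a=k\tau/(4M)$. Let $q\in(0,1)$ solve $a(1-q)^2=\mu q$. Define the links $\psi_l=(x_l-x_{l+1})^2$ for $l<d$, and $\psi_d=(1-q)x_d^2$.

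Every client has the terms $\frac\mu2\|x\|^2-\frac{\mu q}{1-q}x_1$. In addition, $k$ clients have $\frac\tau8\sum_{l\text{ odd}}\psi_l$, and $k$ other clients have $\frac\tau8\sum_{l\text{ even}}\psi_l$.

Links of the same parity involve disjoint coordinates. So every local Hessian lies between $\mu I$ and $(\mu+\tau/2)I$, and Assumptions 1–3 hold with $\nu=1$. The global loss is
$$f(x)=\frac\mu2\|x\|^2-\frac{\mu q}{1-q}x_1+\frac a2\sum_{l=1}^d\psi_l .$$
Substitution shows that $x_l^\star=q^l$ and $F=\frac{\mu q^2}{2(1-q)}$. If $x$ is supported on the first $n$ coordinates, then
$$f(x)-f^\star\ge\frac\mu2\sum_{l=n+1}^dq^{2l}\ge\frac F2\big(q^{2n}-q^{2d}\big).\tag{6}$$

**Progress per round.** Let $n$ be the largest discovered coordinate, which is initially $1$. No client holds two adjacent links, so $n$ grows by at most one per round. It grows only if a holder of link $n$ is assigned the block containing coordinate $n+1$. Given the past, this has probability at most $p=\min\{1,kK/M\}$. Hence $\mathbb En\le1+pR$ at termination.

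Take $d$ so large that $q^{2d}\le\epsilon/F$. By (6) and Jensen's inequality, $q^{2(1+pR)}\le3\epsilon/F$. For sufficiently small $\epsilon/F$, this gives
$$R\ge\frac{\ln(F/3\epsilon)}{4p\ln(1/q)} .$$

**The three terms.** The equation for $q$ gives
$$\ln\frac1q\le\frac{1-q}{\sqrt q}=2\sqrt{\frac{M\mu}{k\tau}},\qquad\frac1q\le2+\frac\mu a\le2M+2 .$$
For $k=1$ we have $p=K/M$, and these two inequalities yield the terms $\frac{\sqrt M}K\sqrt{\tau/\mu}$ and $\frac M{K\log M}$. For $k=\lfloor M/2\rfloor\ge M/3$, the first inequality and $p\le1$ yield the term $\sqrt{\tau/\mu}$. Choosing the instance with the larger bound proves the theorem. ∎
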